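# HOW MUCH SYMMETRY AN INEXACT MATRIX SPLITTING ALGORITHM NEEDS: A DIMENSION-FREE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular splitting $M=B+C$ of a bounded symmetric positive semidefinite operator on a Hilbert space is used to minimize a quadratic with Hessian $M$ plus a closed convex function. In the metric defined by the splitting, let $a_j$ be the norm of the skew part of $B$ on the spectral subspace where $M\le 2^{-j}$. If $\sum a_j^2<\infty$ and a minimizer exists, the iterates converge weakly under **arbitrary summable errors**, and the exact iteration has objective error $O(1/k)$. The condition is also **necessary** if the splitting may act on countably many copies of the space. When it fails, there is a solvable problem on that space whose exact iterates are unbounded and whose objective error is not $O(1/k)$. In this setting, inexact subproblem solution therefore requires no more symmetry than exact solution. For finite linear complementarity problems and splittings of bounded norm, we bound the worst-case amplification of errors, over all dimensions, above and below by exponentials of the partial sums of the same series.

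**Key words.** Matrix splitting, linear complementarity problems, summable errors, weak convergence

**Abbreviated title.** Symmetry and inexact splitting

## 1. Introduction.

Let $M$ be a bounded symmetric positive semidefinite operator on a real Hilbert space $H$, let $q\in H$, and let $g$ be a closed proper convex function. We study the problem

$$\min_{x\in H} f(x):=\tfrac12 xMx+qx+g(x).\tag{1.1}$$

When $H=R^n$ and $g$ is the indicator function of $R^n_+$, this is the symmetric monotone linear complementarity problem (LCP)

$$x\ge0,\qquad Mx+q\ge0,\qquad x(Mx+q)=0.\tag{1.2}$$

A splitting $M=B+C$ into bounded operators is **regular** if the symmetric part $S$ of $(B-C)/2$ is positive definite with a bounded inverse. It defines the iteration

$$0\in Bx^{k}+Cx^{k-1}+q+\partial g(x^{k}).\tag{1.3}$$

Jacobi methods have a symmetric $B$. Gauss–Seidel and successive overrelaxation (SOR) methods in general do not.

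Luo and Tseng [10] proved that the iterates (1.3) converge for every solvable problem (1.2). Mangasarian [12] allowed errors in the subproblems and gave a short proof, based on the distance to a solution, that requires a symmetric $B$. He asked whether symmetry is the price of inexactness.

For a fixed problem (1.2), inexact nonsymmetric splittings were later treated through polyhedral error bounds; see Luo and Tseng [11], Li [9] and Remark 2.6 below. Such arguments do not reach general constraints, and their constants depend on the geometry of the instance; see [7] for recent estimates. The distance argument has neither limitation. For symmetric $B$, weak convergence with summable errors follows in Hilbert space from forward–backward theory [5]. For nonsymmetric $B$, weak convergence is known for certain quadratic couplings [1], or after the iteration is changed by a correction step [4, 6]. The $O(1/k)$ estimates of [3, 14] involve a bound on a level set or on the iterates.

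Here we determine which regular splittings share the dimension-free behavior of the symmetric ones. Take $xSy$ as the inner product of $H$. This replaces $M,B,C,q$ by $S^{-1}M,S^{-1}B,S^{-1}C,S^{-1}q$ and leaves the iterates unchanged. **We assume this normalization throughout.** Then

$$B=I+\tfrac12M+K,\qquad C=-I+\tfrac12M-K,\qquad K:=\tfrac12(B-B').\tag{1.4}$$

Let $P_0=I$, and for $j\ge1$ let $P_j$ be the spectral projection of $M$ for the interval $[0,2^{-j}]$. Define the nonincreasing sequence

$$a_j:=\|P_jKP_j\|,\qquad j=0,1,\ldots$$

Our criterion is

$$\sum_{j=0}^\infty a_j^2<\infty.\tag{1.5}$$

For a matrix splitting, (1.5) says that $uBv=vBu$ for all $u,v$ in the null space of $M$. For operators it permits very slow decay: an asymmetry of size $(\log(1/\mu))^{-\theta}$ below the spectral level $\mu$ satisfies (1.5) precisely when $\theta>1/2$.

Theorem 2.5 shows that (1.5) gives weak convergence with summable errors for every solvable problem (1.1). Theorem 3.4, the principal result, adds the converse. When the splitting acts on countably many copies of $H$ and $g$ ranges over all solvable problems, (1.5) is equivalent to each of three properties: weak convergence with summable errors, boundedness without errors, and the rate $O(1/k)$ without errors. Theorem 3.5 is a quantitative converse for finite LCPs. To our knowledge both the sufficiency and the necessity of (1.5) are new.

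We use the following notation. The inner product is written $xy$, a prime denotes the adjoint, and a dot denotes a derivative. We put $\|x\|_M^2=xMx$, $t_+=\max\{t,0\}$, $b=\|B\|$ and $A_J=\sum_{j=0}^Ja_j^2$. By (1.4),

$$b\ge1,\qquad \|K\|\le b,\qquad \|M\|\le2b,\qquad \|C\|\le3b.$$

In terms of the original data, iterates are measured in the norm $\|\cdot\|_S$ and errors in the norm $\|\cdot\|_{S^{-1}}$.

## 2. Iterate convergence of a nonsymmetric splitting.

In this section (1.1) is assumed solvable, and $p$ denotes any solution.

**2.1 ALGORITHM.** *Choose $x^0\in H$. For $k=1,2,\ldots$ and errors $h^k\in H$, let $x^k$ satisfy*

$$h^k\in Bx^k+Cx^{k-1}+q+\partial g(x^k).\tag{2.1}$$

The operator $B+\partial g$ is maximal monotone and strongly monotone, so $x^k$ exists and is unique [2]. For problem (1.2), this is the error model of [12].

Put $d^k=x^k-x^{k-1}$. Adding the subgradient inequality for $g$ to the expansion of the quadratic gives

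$$f(y)\ge f(x^k)+(h^k+Cd^k)(y-x^k)+\tfrac12\|y-x^k\|_M^2\qquad\forall y\in H.\tag{2.2}$$

With $y=x^{k-1}$ this becomes

$$f(x^{k-1})-f(x^k)\ge\|d^k\|^2-h^kd^k.\tag{2.3}$$

As in [12], we estimate distances to reference points. A single norm is replaced by one norm for each $j$, which compensates for all of $K$ except $P_jKP_j$. The compensation is paid for by the decrease of $f$, weighted by a multiple of $2^j$. Since an error can increase $f$, and the weights are unbounded, we also keep a separate reference point for each $j$.

Fix $\varepsilon\in(0,1/4]$. For $e\in H$, put $u=(I-P_j)e$ and

$$Q_j(e):=\|P_je+P_jKu\|^2+\varepsilon^{-1}\|P_jKu\|^2+(1-2\varepsilon)\|u\|^2.\tag{2.4}$$

In particular $Q_0(e)=\|e\|^2$.

**LEMMA 2.2.** *For all $j\ge0$ and $e\in H$,*

$$Q_j(e)\ge(1-2\varepsilon)\|e\|^2,\qquad Q_{j+1}(e)\le\big(1+(1+\varepsilon)\varepsilon^{-2}a_j^2\big)Q_j(e).$$

*Proof.* The formula $N(v,w)^2=\|v+w\|^2+\varepsilon^{-1}\|w\|^2$ defines a norm on $H\times H$. By the Cauchy–Schwarz inequality, $\|v\|^2\le(1+\varepsilon)N(v,w)^2$. Hence $N(v,w)^2\ge(1-\varepsilon)\|v\|^2$, which gives the first assertion.

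Let $u=(I-P_j)e$, $v=(P_j-P_{j+1})e$ and $N_0=N(P_{j+1}e,P_{j+1}Ku)$. Splitting the range of $P_j$ orthogonally gives

$$Q_j(e)\ge N_0^2+(1-\varepsilon)\|v\|^2+(1-2\varepsilon)\|u\|^2=N_0^2+\varepsilon\|v\|^2+(1-2\varepsilon)\|u+v\|^2.$$

Since $\|P_{j+1}Kv\|\le a_j\|v\|$, the triangle inequality for $N$ gives

$$Q_{j+1}(e)\le\big(N_0+(1+\varepsilon^{-1})^{1/2}a_j\|v\|\big)^2+(1-2\varepsilon)\|u+v\|^2.$$

The first term on the right is at most $(1+(1+\varepsilon)\varepsilon^{-2}a_j^2)(N_0^2+\varepsilon\|v\|^2)$. ∎

We work in the epigraph of $f$, whose points are denoted by capital letters. Put

$$X^k=(x^k,f(x^k)),\qquad X^*=(p,f(p)),\qquad T_j=80\,b^4\varepsilon^{-2}2^j.$$

**LEMMA 2.3.** *Let $k\ge2$ and $2\|h^k\|\le\|d^k\|$. Let $X(\theta)=(1-\theta)X^{k-1}+\theta X^k$ for $0\le\theta\le1$. For fixed $Y\in\operatorname{epi}f$, write $X(\theta)-Y=(e,E)\in H\times R$. Then for every $j$,*

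$$\frac12\frac{d}{d\theta}\big(Q_j(e)+T_jE\big)\le-E+\frac{4a_j^2}{T_j}Q_j(e)+\|h^k\|\sqrt{2Q_j(e)}.\tag{2.5}$$

*Proof.* Write $d=d^k$, $h=h^k$ and $\Delta=f(x^{k-1})-f(x^k)$. Then $\dot e=d$ and $\dot E=-\Delta$, and (2.3) gives $\|d\|^2\le2\Delta$.

Apply (2.2) to the first component $y$ of $Y$, for which $x^k-y=e+(1-\theta)d$. By (1.4),

$$0\ge E-(1-\theta)\Delta-he+e(I+K)d+(1-\theta)(\|d\|^2-hd)+\tfrac12\big(e+(1-\theta)d\big)M(e-\theta d).$$

Here $\|d\|^2-hd\ge0$. With $t=\frac12-\theta$, the last term equals

$$\tfrac12\|e\|_M^2+t\,eMd+\tfrac12(t^2-\tfrac14)\|d\|_M^2\ \ge\ \tfrac14\|e\|_M^2-\tfrac14\|d\|_M^2.$$

As $\frac14\|d\|_M^2\le b\Delta$, we obtain

$$e(I+K)d\le-E+(1+b)\Delta+\|h\|\|e\|-\tfrac14\|e\|_M^2.\tag{2.6}$$

Put $v=P_je$, $u=e-v$ and $w=P_jKu$. Since $v\dot w=vK\dot u$, differentiation of (2.4) gives

$$\tfrac12\dot Q_j=e(I+K)d-vK\dot v+\mathcal R,$$

where

$$\mathcal R=w(\dot v+\dot w)+\varepsilon^{-1}w\dot w+(1-2\varepsilon)u\dot u-u(I+K)d.$$

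We have $\|w\|\le b\|u\|$ and $\|u\|^2\le2^j\|e\|_M^2$. Therefore

$$|\mathcal R|\le3b^2\varepsilon^{-1}\|u\|\|d\|\le\tfrac14\|e\|_M^2+18\,b^4\varepsilon^{-2}2^j\Delta.$$

Also

$$|vK\dot v|\le a_j\|e\|\|d\|\le\frac{2a_j^2}{T_j}\|e\|^2+\frac{T_j}{4}\Delta.$$

Combine these estimates with (2.6) and add $\frac12T_j\dot E=-\frac12T_j\Delta$. The coefficient of $\Delta$ is $1+b+18b^4\varepsilon^{-2}2^j-T_j/4\le0$. Finally, $\|e\|^2\le2Q_j(e)$ by Lemma 2.2. ∎

For $X-Y=(e,E)$, define

$$\rho_j(X,Y):=\big(Q_j(e)+T_jE_+\big)^{1/2}.$$

This function is not symmetric. It satisfies the triangle inequality, because $\sqrt{Q_j}$ and $E\mapsto\sqrt{E_+}$ are subadditive.

**LEMMA 2.4.** *Let $0\le j\le J$ and $1\le m\le k\le m+2^J$. Put $w_j=\exp\big(\varepsilon^{-2}\sum_{i=j}^Ja_i^2\big)$. Then*

$$\sqrt{1-2\varepsilon}\,\|x^k-p\|\le w_j\,\rho_j(X^m,X^*)+w_0\sqrt{T_0}\sum_{i=m+1}^k\|h^i\|.\tag{2.7}$$

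*Proof.* Call a pair $(X,Y)$ with $X-Y=(e,E)$ *exhausted at level $j$* if $T_jE\le4a_j^2Q_j(e)$. For such a pair, Lemma 2.2 and $T_{j+1}=2T_j$ give $\rho_{j+1}^2\le(1+2\varepsilon^{-2}a_j^2)\rho_j^2$. Hence, if $j<J$,

$$w_{j+1}\rho_{j+1}(X,Y)\le w_j\rho_j(X,Y).\tag{2.8}$$

Let $\nu=\varepsilon^{-2}2^{-J}a_J^2$. For $X\in\operatorname{epi}f$ and $0\le t\le2^J$, define

$$W_J(X,t)=w_J\exp(-\nu t)\,\rho_J(X,X^*),$$

$$W_j(X,t)=\inf_{Y\in\operatorname{epi}f}\big\{w_j\rho_j(X,Y)+W_{j+1}(Y,t)\big\}\qquad(j<J).$$

The coefficient $w_J\exp(-\nu t)$ lies in $[1,w_J]$. The definitions, the triangle inequality and Lemma 2.2 give the following properties.

(a) $W_j$ is nonincreasing in $t$, and $W_j\le W_{j+1}$.

(b) $W_j(X,t)\le w_j\rho_j(X,Y)+W_j(Y,t)$, and $W_j(X^*,t)=0$.

(c) $W_j(X,t)\ge\sqrt{1-2\varepsilon}\,\|x-p\|$, where $x$ is the first component of $X$.

In particular $W_0(X^m,0)\le w_j\rho_j(X^m,X^*)$. So it suffices to prove, for $m<i\le k$ and $t=i-1-m$, that

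$$W_0(X^i,t+1)\le W_0(X^{i-1},t)+w_0\sqrt{T_0}\,\|h^i\|.\tag{2.9}$$

Suppose first that $\|d^i\|<2\|h^i\|$. By (2.3), $f(x^i)-f(x^{i-1})\le\|h^i\|^2/4$. Thus $\rho_0(X^i,X^{i-1})^2\le T_0\|h^i\|^2$, and (2.9) follows from (a) and (b).

Otherwise Lemma 2.3 applies to step $i$. Its segment $X(\theta)$ lies in $\operatorname{epi}f$ by convexity. Put $\eta=\sqrt2\,\|h^i\|$. We show by downward induction on $j$ that

$$W_j(X^i,t+1)\le W_j(X(\theta_0),t+\theta_0)+w_j(1-\theta_0)\eta\qquad(0\le\theta_0\le1).\tag{2.10}$$

For $j=J$, use (2.5) with $Y=X^*$. Then $E\ge0$, so $\frac12\frac{d}{d\theta}\rho_J^2\le\nu\rho_J^2+\eta\rho_J$. Integration gives (2.10).

Let $j<J$ and fix $Y\in\operatorname{epi}f$. While $(X(\theta),Y)$ is not exhausted at level $j$, we have $E>0$, and (2.5) gives $\frac{d}{d\theta}\rho_j(X(\theta),Y)\le\eta$. If the pair is never exhausted on $[\theta_0,1]$, it follows that

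$$W_j(X^i,t+1)\le w_j\rho_j(X(\theta_0),Y)+W_{j+1}(Y,t+\theta_0)+w_j(1-\theta_0)\eta.\tag{2.11}$$

If it is first exhausted at $\theta_1\in[\theta_0,1]$, then (a), the induction hypothesis, (b) and (2.8) give

$$\begin{aligned}
W_j(X^i,t+1)&\le W_{j+1}(X(\theta_1),t+\theta_1)+w_{j+1}(1-\theta_1)\eta\\
&\le w_j\rho_j(X(\theta_1),Y)+W_{j+1}(Y,t+\theta_0)+w_j(1-\theta_1)\eta.
\end{aligned}$$

Since $\rho_j(X(\theta_1),Y)\le\rho_j(X(\theta_0),Y)+(\theta_1-\theta_0)\eta$, we again have (2.11). Taking the infimum over $Y$ proves (2.10). The case $j=0$, $\theta_0=0$ gives (2.9). ∎

**THEOREM 2.5.** *Let the splitting be regular, let $p$ solve (1.1), and let $\{x^k\}$ be generated by Algorithm 2.1.*

(i) *For $1\le k\le2^J$, with $\Gamma_J:=160\,b^3\exp(16A_J)$,*

$$\|x^k-p\|\le\Gamma_J\Big(\|x^0-p\|+\sum_{i=1}^k\|h^i\|\Big).\tag{2.12}$$

(ii) *If all errors vanish, then for $1\le k\le2^J$,*

$$f(x^k)-f(p)\le18\,b^2\,\Gamma_J^2\,\|x^0-p\|^2/k.\tag{2.13}$$

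(iii) *If (1.5) holds and $\sum\|h^k\|<\infty$, then $\{x^k\}$ converges weakly to a solution of (1.1).*

*Proof.* Put $E_k=f(x^k)-f(p)$. Inequality (2.2) with $y=p$ gives

$$E_k\le(\|h^k\|+3b\|d^k\|)\,\|x^k-p\|.\tag{2.14}$$

For $k=1$ it can also be written as $E_1+\|x^1-p\|^2\le(x^1-p)\big(h^1-C(x^0-p)\big)$. Hence

$$\big(E_1+\|x^1-p\|^2\big)^{1/2}\le\|h^1\|+3b\|x^0-p\|.\tag{2.15}$$

(i) Use (2.7) with $\varepsilon=1/4$, $j=0$ and $m=1$, together with (2.15) and $\sqrt{T_0}<36b^2$.

(ii) We may assume $x^0\ne p$. Put $G=18b^2\Gamma_J^2\|x^0-p\|^2$. Then $E_1\le G$ by (2.15). For $2\le k\le2^J$, inequalities (2.3), (2.12) and (2.14) give $E_{k-1}\ge E_k+2E_k^2/G$. If $E_k>G/k$, it would follow that $E_{k-1}>G(k+2)/k^2\ge G/(k-1)$. Induction proves (2.13).

(iii) The iterates are bounded by (i). From (2.3),

$$E_k+\tfrac12\|d^k\|^2\le E_{k-1}+\tfrac12\|h^k\|^2,\tag{2.16}$$

so $d^k\to0$. Then $E_k\to0$ by (2.14), and every weak cluster point is a solution.

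Since $p$ is a minimizer, $\|x^m-p\|_M^2\le2E_m$. For fixed $j$ it follows that $(I-P_j)(x^m-p)\to0$, and hence that $\rho_j(X^m,X^*)-\|x^m-p\|\to0$. In (2.7), let $J$, then $k$, then $m$ tend to infinity. We get

$$\sqrt{1-2\varepsilon}\,\limsup_k\|x^k-p\|\le\exp\Big(\varepsilon^{-2}\sum_{i\ge j}a_i^2\Big)\liminf_m\|x^m-p\|.$$

Now let $j\to\infty$ and then $\varepsilon\to0$. This shows that $\|x^k-p\|$ converges for every solution $p$.

We conclude by Opial's argument [13]. If $p$ and $\bar p$ are weak cluster points, then $\|x^k-p\|^2-\|x^k-\bar p\|^2$ converges, and so does $x^k(p-\bar p)$. Its limit equals both $p(p-\bar p)$ and $\bar p(p-\bar p)$, so $p=\bar p$. ∎

*Remark 2.6.* For a single finite LCP, convergence does not require (1.5). We recall the error bound argument, in the manner of [9, 11]. The solution set is $\{x\ge0: M(x-p)=0,\ (Mp+q)x\le0\}$. By Hoffman's bound, the distance from $x^k$ to this set is $O(\sqrt{E_k}+E_k)$. With summable errors, $E_k$ is bounded, and (2.14) and (2.16) give $(1+c)E_k\le E_{k-1}+\|h^k\|^2$ for some $c>0$. Hence $\sum\sqrt{E_k}$ and $\sum\|d^k\|$ are finite. The constant $c$ depends on the instance. Theorem 3.5 shows that without (1.5) there is in general no bound of the form (2.12) that is uniform in the instance and in $k$.

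## 3. Necessity of the symmetry condition.

We first construct the iterates and then fit a convex function to them. Given a sequence $\{x^k\}_{k\ge0}$ with differences $d^k$, put

$$F_k=\sum_{n>k}\|d^n\|^2,\qquad x^\infty=0,\qquad F_\infty=0.$$

The symbol $\infty$ is only a label for the origin. For $1\le k<\infty$ and $0\le n\le\infty$, define

$$D_k(n)=F_n-F_k-(x^n-x^k)Cd^k-\tfrac12\|x^n-x^k\|_M^2.\tag{3.1}$$

Call the sequence **admissible** if

- $\frac12\|x^k\|_M^2<F_k<\infty$ for all finite $k$, and
- $D_k(n)\ge0$ for all $k$ and $n$, with strict inequality when $n>k$.

This property involves only the inner product and the bilinear forms of $M$ and $K$ on the span of the sequence.

**LEMMA 3.1.** *An admissible sequence consists of the exact iterates for a problem (1.1) with $q=0$, $\min f=f(0)=0$, and $f(x^k)=F_k$ for $k\ge1$.*

*Proof.* We use the standard interpolation by a supremum of affine functions. Put $g_n=F_n-\frac12\|x^n\|_M^2$ and $u^k=-(Bx^k+Cx^{k-1})$. Then

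$$D_k(n)=g_n-g_k-u^k(x^n-x^k).\tag{3.2}$$

Let $g(x)=\big(\sup_{k\ge1}\{g_k+u^k(x-x^k)\}\big)_+$. By admissibility, $g(0)=0$, $g(x^k)=g_k$ and $u^k\in\partial g(x^k)$. ∎

The construction takes place in the model space $\ell^2(\mathbb C)\oplus R$, regarded as a real Hilbert space. Its operators are

$$M(z,\zeta)=\big((m_lz_l)_{l\ge0},\,0\big),\qquad K(z,\zeta)=\big((\mathrm i\beta_lz_l)_{l\ge0},\,0\big),\tag{3.3}$$

with $B$ and $C$ given by (1.4). We start from a curve that passes through successive unit vectors along quarter circles, as in Hundal's example [8]. Giving it a rotating complex phase lets the skew operator $K$ drive it outward.

**LEMMA 3.2.** *There are absolute constants $\beta_*\in(0,1/16]$, $\Lambda\ge1$ and $c>0$ with the following property. Suppose that*

$$\beta_*\ge\beta_0\ge\beta_1\ge\cdots>0,\qquad 0\le m_l\le2^{-\Lambda\Theta_l},\qquad\text{where }\ \Theta_l:=\sum_{n=0}^l\frac1{\beta_n}.$$

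(a) *For each nonempty set $\mathcal N$ of positive integers there is an admissible sequence in $\ell^2(\mathbb C)\oplus\{0\}$ with $\|x^0\|=1$ and the following property. For every $N\in\mathcal N$ there is a $k$, $1\le k\le2^{\Lambda\Theta_N}$, such that $x^0,\ldots,x^k$ are supported on the coordinates $0,\ldots,N$ and*

$$\min\{\|x^k\|^2,\ kF_k\}\ge c\,\exp\Big(\frac12\sum_{l=0}^N\beta_l-\big|\mathcal N\cap[1,N]\big|\Big).\tag{3.4}$$

(b) *If $\sum\beta_l=\infty$, there is a bounded admissible sequence whose coordinate $\zeta$ does not converge.*

*Proof.* **Step 1: the curve.** Let $\phi_l$ be the unit vectors of $\ell^2$. For $l\le\sigma\le l+1$, put

$$U(\sigma)=\cos\vartheta\,\phi_l+\sin\vartheta\,\phi_{l+1},\qquad\vartheta=\frac\pi2\sin^2\frac{\pi(\sigma-l)}2.$$

Then $0\le\dot\vartheta\le3$, and $\dot U$ is Lipschitz. Put $\bar\beta(\sigma)=\sum_l\beta_lU_l(\sigma)^2$, extended by $\beta_0$ for $\sigma<0$, and put $\Sigma(\sigma)=\int_0^\sigma\bar\beta$. The function $\bar\beta$ is nonincreasing and $3\beta_*$-Lipschitz, and $\bar\beta(l)=\beta_l$.

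For part (a), let $\zeta=0$ and

$$s(\sigma)=\max\Big\{\bar\beta(\sigma-1),\ \beta_*\Big(1-\operatorname{dist}\big(\sigma,\textstyle\bigcup_{N\in\mathcal N}[N-1,N]\big)\Big)\Big\}.$$

For part (b), let $\zeta=\frac14\sin\Sigma$ and $s(\sigma)=\bar\beta(\sigma-1)+\bar\beta(\sigma)$. In both cases $s$ is $1$-Lipschitz, $s\le2\beta_*$, and $s\ge\beta_l$ on $[l,l+1]$. Define

$$\gamma=\tfrac12\bar\beta-\tfrac14s,\qquad r(\sigma)=\exp\int_0^\sigma\gamma,\qquad y(\sigma)=\big(r\exp(\mathrm i\sigma/2)\,U,\ \zeta\big).$$

We have $|\gamma|\le\beta_*/2$ and

$$0\le\int_0^\sigma\big(\bar\beta(t-1)-\bar\beta(t)\big)\,dt\le\beta_*.\tag{3.5}$$

In case (b) this gives $\frac12\le r^2\le1$. In both cases $\|\dot y\|\ge r/2$. There is also an absolute constant $c_0\ge1$, valid for every choice of $\beta_*\le1/16$, such that

$$r(t)\le2r(\sigma),\qquad\|y(t)\|,\ \|\dot y(t)\|,\ \|\ddot y(t)\|\le c_0r(\sigma)\qquad(|t-\sigma|\le1).\tag{3.6}$$

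Here $\dot y$ is locally Lipschitz, and the last bound holds almost everywhere. Fix $\tau_0=1/(32c_0)$ and $\beta_*=\tau_0/32$.

**Step 2: a separation property.** We claim that if $z=0$, or $z=y(\sigma+\tau)$ with $\tau\ge16\beta_*$, then

$$\big(z-y(\sigma)\big)(I+K)\dot y(\sigma)\ge\tfrac18s(\sigma)r(\sigma)^2.\tag{3.7}$$

Let $\boldsymbol\beta=\operatorname{diag}(\beta_l)$. The $\ell^2$ component of $(I+K)\dot y$ is $r\exp(\mathrm i\sigma/2)(V_1+\mathrm iV_2)$, with the real vectors

$$V_1=(\gamma-\tfrac12\boldsymbol\beta)U+\dot U,\qquad V_2=(\tfrac12+\gamma\boldsymbol\beta)U+\boldsymbol\beta\dot U.$$

Its inner product with the $\ell^2$ component of $y(\sigma)$ is $r^2(\gamma-\bar\beta/2)=-sr^2/4$. With $\hat U=U(\sigma+\tau)$, its inner product with the $\ell^2$ component of $y(\sigma+\tau)$ is a positive multiple of

$$\cos(\tau/2)\,V_1\hat U+\sin(\tau/2)\,V_2\hat U.\tag{3.8}$$

For $\tau\ge2$ the supports are disjoint and (3.8) vanishes. Let $\tau<2$ and $l\le\sigma<l+1$. Then

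$$\dot U\hat U\ge0,\qquad 0\le\hat U_l\le U\hat U.$$

Indeed, if $\sigma+\tau\le l+1$ and its angle is $\hat\vartheta\ge\vartheta$, these follow from $\sin(\hat\vartheta-\vartheta)\ge0$ and $\cos\hat\vartheta\le\cos(\hat\vartheta-\vartheta)$. Otherwise they follow from $\hat U_l=0$. Consequently

$$V_1\hat U\ge-\beta_*\,U\hat U,\qquad V_2\hat U\ge(\tfrac12-4\beta_*)\,U\hat U\ge\tfrac14U\hat U.$$

Since $\sin(\tau/2)\ge\tau/4\ge4\beta_*$, the quantity (3.8) is nonnegative. The $\ell^2$ components thus contribute at least $sr^2/4$ to (3.7). In case (b), the coordinate $\zeta$ contributes at least $-\bar\beta/8\ge-sr^2/8$. This proves (3.7).

**Step 3: sampling the curve.** Let $L$ be a large absolute constant. Finitely many lower bounds on $L$, depending only on $c_0$, are used below. Put $\Lambda=6L$ and

$$\delta(\sigma)=\frac{\beta_0}L\exp\Big(-L\int_0^\sigma\frac1s\Big),\qquad\sigma_0=0,\qquad\sigma_k=\sigma_{k-1}+\delta(\sigma_{k-1}),\qquad x^k=y(\sigma_k).$$

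Then $\sigma_k\to\infty$. Write $\delta_k,r_k,s_k$ for the values of $\delta,r,s$ at $\sigma_{k-1}$.

Both $\log\delta$ and $\log(r\delta)$ have derivative at most $-L$. The function $\delta/s$ is nonincreasing, so $\delta\le s/L$. Hence on $[\sigma_{k-1},\sigma_k]$ we have $s\ge s_k/2$, $r^2\ge r_k^2/2$ and $\delta\ge\exp(-2)\delta_k$. From (3.6),

$$\tfrac14r_k\delta_k\le\|d^k\|\le c_0r_k\delta_k.\tag{3.9}$$

Moreover $\|d^k\|^2\le\exp(2)\,c_0^2\int_{\sigma_{k-1}}^{\sigma_k}r^2\delta$, and the derivative of $sr^2\delta$ is $(\dot s+2\gamma s-L)r^2\delta\le-\frac L2r^2\delta$. Summation gives

$$F_{k-1}\le15\,c_0^2\,s_kr_k^2\delta_k/L.\tag{3.10}$$

Next, $\delta(l+1)/L\ge\beta_0L^{-2}\exp(-L\Theta_l)\ge\exp(-2L\Theta_l)\ge\sqrt{m_l}$. On $[l,l+1]$ the $\ell^2$ component of the curve uses only the coordinates $l$ and $l+1$. Therefore

$$\|y(\sigma)\|_M,\ \|\dot y(\sigma)\|_M\le\tfrac18r(\sigma)\delta(\sigma)\le\tfrac12\|d^k\|\qquad(\sigma\ge\sigma_{k-1}).\tag{3.11}$$

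In particular $F_k\ge\|d^{k+1}\|^2>\frac12\|x^k\|_M^2$.

**Step 4: admissibility.** Put $\bar x^n=(x^n+x^{n-1})/2$. By (3.1),

$$I_{nk}:=D_k(n)-D_k(n-1)=d^n(I+K)d^k-\|d^n\|^2-d^nM(\bar x^n-\bar x^k).$$

We have $D_k(k)=I_{kk}=0$. For finite $n\ne k$, let $\tau=|\sigma_{n-1}-\sigma_{k-1}|$. Steps $n$ and $k$ lie in a parameter interval of length at most $2\tau$.

Suppose that $\tau\le\tau_0$. By (3.6), $\|d^n/\delta_n-d^k/\delta_k\|\le2c_0r_n\tau$. By (3.6) and (3.11), $\|d^n\|_M\le r_n\delta_n^2/8$ and $\|\bar x^n-\bar x^k\|_M\le r_n\tau/2$. Using (3.9) and $\|I+K\|\le2$, we get

$$\frac{I_{nk}}{\|d^n\|^2}=\frac{\delta_k}{\delta_n}(1+\xi_1)-1+\xi_2,\qquad|\xi_1|\le16c_0\tau\le\tfrac12,\qquad|\xi_2|\le\tau.$$

For $n>k$ this is at least $\exp((L-32c_0)\tau)-1-\tau>0$. For $n<k$ it is at most $\exp(-(L-16c_0)\tau)-1+\tau<0$.

Suppose that $\tau>\tau_0$ and $n<k$. Then $\|d^k\|\le4c_0\exp(-L\tau_0)\|d^n\|\le\|d^n\|/8$. By (3.11), the term of $I_{nk}$ involving $M$ is at most $\frac12\|d^n\|^2$ in absolute value. Again $I_{nk}<0$.

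Summing the increments proves $D_k(n)\ge0$ for all $n\le k$, and $D_k(n)>0$ for $n>k$ with $\tau\le\tau_0$.

There remain the case $n>k$ with $\tau>\tau_0$, and the case $n=\infty$. In both, (3.7) applies with $z=x^n$ throughout $[\sigma_{k-1},\sigma_k]$. Integrating it, and using $\|y(\sigma)-x^k\|\le c_0r_k\delta_k$, gives

$$(x^n-x^k)(I+K)d^k\ge\tfrac1{32}s_kr_k^2\delta_k-2c_0^2r_k^2\delta_k^2.$$

The other terms of $D_k(n)$ are $F_n-F_k-\frac12(x^n-x^k)M(x^n-x^{k-1})$. By (3.11) their sum is at least $-F_{k-1}$. With (3.10) and $\delta_k\le s_k/L$, we conclude that

$$D_k(n)\ge\big(\tfrac1{32}-17c_0^2/L\big)s_kr_k^2\delta_k>0.$$

The sequence is therefore admissible.

**Step 5: growth and oscillation.** In case (b) the sequence is bounded. The numbers $\Sigma(\sigma_k)$ tend to infinity with increments tending to zero, so $\zeta(\sigma_k)$ does not converge.

In case (a), let $N\in\mathcal N$ and $\nu=|\mathcal N\cap[1,N]|$. By (3.5), $\int_0^Ns\le\Sigma(N)+\beta_*+2\beta_*(\nu+1)$. Also $\Sigma(N)\ge\sum_{l=1}^N\beta_l$. Hence

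$$r(N)^2\ge\exp\Big(\frac12\sum_{l=0}^N\beta_l-\nu-1\Big).$$

On $[N-1,N]$ we have $s=\beta_*$, so $\delta(N)\le\delta\le c_1\delta(N)$ there, with $c_1=\exp(L/\beta_*)$. Let $k$ be the first index with $\sigma_k\ge N-\frac12$. The steps starting in $[N-1,\sigma_k)$ have total parameter length at least $\frac14$, and so do the steps starting in $[\sigma_k,N]$. With (3.9) this gives

$$k\ge\frac1{4c_1\delta(N)},\qquad F_k\ge\frac{r(N)^2\delta(N)}{256},\qquad\|x^k\|\ge\frac{r(N)}2.$$

This proves (3.4). Finally, $\sigma_k\le N$. This gives the assertion about supports, and also $k\le N/\delta(N)\le\Theta_N\exp(2L\Theta_N)\le2^{\Lambda\Theta_N}$. ∎

In this construction a coordinate with asymmetry $\beta$ yields a logarithmic gain of order $\beta$ and uses on the order of $1/\beta$ dyadic scales. This is the source of the square in (1.5). The next lemma allocates the scales.

**LEMMA 3.3.** *Let $\beta_*\ge t_0\ge t_1\ge\cdots\ge0$. There is a finite, possibly empty, or infinite sequence of integers $1\le j_0<j_1<\cdots$ such that the numbers $\beta_l:=t_{j_l}$ are positive, $j_l\ge\Lambda\Theta_l$, and*

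$$\sum_{j=0}^Jt_j^2\le3\Lambda\Big(\beta_*+\sum_{l\ge0:\ j_l\le J}\beta_l\Big)\qquad\text{for all }J.\tag{3.12}$$

*Proof.* Put $j_{-1}=0$ and $\beta_{-1}=\beta_*$. Let $j_l$ be the least $j>j_{l-1}$ with $(j-j_{l-1})t_j\ge\Lambda$. If there is none, the sequence ends, and we read $j_l=\infty$ below. Summing $j_l-j_{l-1}\ge\Lambda/\beta_l$ gives $j_l\ge\Lambda\Theta_l$. By minimality,

$$\sum_{j_{l-1}\le j<j_l}t_j^2\le\beta_{l-1}^2+\int_0^\infty\min\{\beta_{l-1},\Lambda/t\}^2\,dt\le3\Lambda\beta_{l-1}.$$

Summation over those $l$ with $j_{l-1}\le J$ gives (3.12). ∎

We can now state the principal result. Let $\ell^2(H)$ be the Hilbert sum of countably many copies of $H$, on which $M$, $B$ and $C$ act componentwise.

**THEOREM 3.4.** *Let $M=B+C$ be a regular splitting of a bounded symmetric positive semidefinite operator on $H$. The following are equivalent, where (ii)–(v) are asserted for every solvable problem (1.1) on $\ell^2(H)$ and every starting point.*

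(i) $\sum_ja_j^2<\infty$.

(ii) *For every summable error sequence, the iterates of Algorithm 2.1 converge weakly to a solution.*

(iii) *The exact iterates converge weakly.*

(iv) *The exact iterates are bounded.*

(v) *The exact iterates satisfy $f(x^k)-\min f=O(1/k)$.*

*If $\ker M\ne\{0\}$, these are also equivalent to (iii) restricted to functions $g$ with bounded domain.*

*Proof.* The numbers $a_j$ and $b$ are the same on $H$ and on $\ell^2(H)$. So (i) implies (ii) and (v) by Theorem 2.5. Clearly (ii) implies (iii), and (iii) implies (iv).

Suppose that (i) fails. Apply Lemma 3.3 to $t_j=\beta_*a_j/(1+a_0)$. By (3.12) the sequence $\{j_l\}$ is infinite and $\sum\beta_l=\infty$. Since $0<\beta_l<a_{j_l}$, there are $u,v$ in the range of $P_{j_l}$ with

$$\|u\|^2+\|v\|^2=1,\qquad 2\,uKv=\beta_l.$$

Put $m_l=uMu+vMv$, so that $m_l\le2^{-j_l}\le2^{-\Lambda\Theta_l}$. The map

$$\xi+\mathrm i\eta\mapsto(\xi u-\eta v,\ \eta u+\xi v)$$

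is an isometry of $\mathbb C$ into $H\times H$. Under it, the bilinear forms of $M$ and $K$ correspond to multiplication by $m_l$ and by $\mathrm i\beta_l$.

Using two new copies of $H$ for each $l$, we embed the $\ell^2(\mathbb C)$ part of the model (3.3) in $\ell^2(H)$. If $\ker M\ne\{0\}$, we embed the coordinate $\zeta$ along a unit null vector of $M$ in one further copy. The embedding preserves admissibility.

Choose $\mathcal N=\{N_1<N_2<\cdots\}$ with $\sum_{l\le N_\nu}\beta_l\ge4\nu$. Lemmas 3.2(a) and 3.1 give a solvable problem for which both $\|x^k\|$ and $k(f(x^k)-\min f)$ are unbounded. Thus (iv) and (v) fail.

If $\ker M\ne\{0\}$, Lemmas 3.2(b) and 3.1 give bounded exact iterates that do not converge weakly. Add to $g$ the indicator function of a closed ball containing the origin and all the iterates. The iterates are unchanged, and the domain is now bounded. ∎

The construction also yields finite problems of the form (1.2). It shows that the exponential dependence on $A_J$ in (2.12) and (2.13) is correct for LCPs, apart from the numerical constants.

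**THEOREM 3.5.** *There is an absolute constant $c>0$ with the following property. Let $1\ge\alpha_0\ge\alpha_1\ge\cdots\ge0$ and $J\ge0$. Then there are a finite symmetric monotone LCP with a solution $p$, a regular splitting with $b\le2$ and $a_j\le\alpha_j$ for all $j$, a feasible point $x^0\ne p$, and an index $1\le k\le2^J$ such that the exact iterates satisfy*

$$\min\big\{\|x^k-p\|^2,\ k\big(f(x^k)-f(p)\big)\big\}\ge c\,\exp\Big(c\sum_{j=0}^J\alpha_j^2\Big)\|x^0-p\|^2.\tag{3.13}$$

*Proof.* Apply Lemma 3.3 to $t_j=\beta_*\alpha_j$. If fewer than two of the $j_l$ are at most $J$, then (3.12) bounds $\sum_{j\le J}\alpha_j^2$ by an absolute constant. In that case the scalar example $M=0$, $B=1$, $q=1$, $x^0=2$, $k=1$ suffices.

Otherwise let $N\ge1$ be the last index with $j_N\le J$. Take $m_l=2^{-j_l}$ for $l\le N$. For $l>N$, put $\beta_l=\beta_N$ and $m_l=0$. Lemma 3.2(a) with $\mathcal N=\{N\}$ gives an index $k\le2^J$ and points $x^0,\ldots,x^k\in\mathbb C^{N+1}=R^{2N+2}$. On this space $b\le2$ and $a_j\le\alpha_j$. By (3.4) and (3.12), both $\|x^k\|^2$ and $kF_k$ have a lower bound of the form (3.13).

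It remains to realize these points by an LCP. Multiply all the $F_n$ by a common factor slightly larger than $1$. By (3.1), the finitely many quantities

$$D_\nu(n),\qquad 1\le\nu\le k,\quad n\in\{0,\ldots,k,\infty\}\setminus\{\nu\},$$

are then strictly positive. Define $g_n$ and $u^\nu$ from the modified values as in Lemma 3.1.

Adjoin variables $(t,w)\in R\times R^k$, on which $M=0$, $B=I$ and $C=-I$. Let $\psi_1,\ldots,\psi_k$ be the unit vectors of $R^k$. For small $\eta>0$, put

$$q=(0,\eta^{-1},0),\qquad z^n=\big(x^n,\ \eta g_n,\ \eta(\psi_1+\cdots+\psi_n)\big),\qquad z^\infty=0,$$

$$v^\nu:=Bz^\nu+Cz^{\nu-1}+q=\big(-u^\nu,\ \eta^{-1}+\eta(g_\nu-g_{\nu-1}),\ \eta\psi_\nu\big).$$

By (3.2), $v^\nu(z^n-z^\nu)=D_\nu(n)+O(\eta^2)>0$ for $n\ne\nu$. For large $R_0$, all the $z^n$ therefore lie in

$$Z=\big\{z=(x,t,w):\ v^\nu(z-z^\nu)\ge0\ \ (1\le\nu\le k),\quad t\ge0,\quad x_l\ge-R_0\ \ (1\le l\le2N+2)\big\}.$$

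Since $v^\nu$ is an inner normal to $Z$ at $z^\nu$, the points $z^0,\ldots,z^k$ are exact iterates for minimizing $\frac12xMx+t/\eta$ on $Z$. The origin is a minimizer with value $0$. The value at $z^k$ is at least the original $F_k$. Also $\|z^k\|\ge\|x^k\|$, and $1\le\|z^0\|\le2$ for small $\eta$.

The number of inequalities defining $Z$ equals the dimension, and their normals are linearly independent. An affine change of variables thus maps $Z$ onto the nonnegative orthant. It transforms $M$, $B$, $C$ and $S$ by congruence, so it preserves $b$, the $a_j$, and distances in the norm $\|\cdot\|_S$. ∎

*Remark 3.6.* The iterates $x^1,x^2,\ldots$ of any exact run also arise by starting at the solution $p$ and making the single error $h^1=C(p-x^0)$. So (3.13) is also a lower bound on the amplification of one subproblem error.

## 4. Conclusions.

We have characterized the regular splittings whose iterates converge weakly for every solvable convex problem on countably many copies of the underlying space. The condition is (1.5), and it is the same with summable errors as without them. For a matrix splitting, it asks only that $B$ be symmetric on the null space of $M$.

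One application is to inexact block Gauss–Seidel and SOR methods with pairwise couplings. Suppose that $x$ has finitely many Hilbert space blocks and, before normalization,

$$xMx=\sum_{i>l}\|G_{il}x_i+G_{li}x_l\|^2,\tag{4.1}$$

with bounded operators $G_{il}$. Consider any regular splitting in which $B$ is a symmetric block diagonal operator plus the strictly lower block triangle of $M$. Then

$$u(B-B')v=\sum_{i>l}\big[(G_{il}u_i)(G_{il}v_i+G_{li}v_l)-(G_{il}v_i)(G_{il}u_i+G_{li}u_l)\big].$$

This is bounded by a multiple of $\|u\|\|v\|_M+\|v\|\|u\|_M$, so $a_j=O(2^{-j/2})$. For solvable problems, Theorem 2.5 gives weak convergence with summable errors, and an $O(1/k)$ bound for the exact iteration in terms of the initial distance to a solution. Exact alternating proximal methods for couplings of this kind were studied in [1].

By contrast, for $xMx=(x_1+x_2+x_3)^2$ the Gauss–Seidel matrix $B$ is not symmetric on the null vectors $(1,-1,0)$ and $(0,1,-1)$, so (1.5) fails. The functions $g$ in Theorem 3.4 need not be block separable, however, and the splittings in Theorem 3.5 need not be triangular. We have not determined the corresponding criterion when $g$ must respect a prescribed block structure.
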